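\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}[theorem]
\newtheorem{claim}{Claim}[lemma]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}

\title{BINARY SELF-SELECTIVE APPORTIONMENT METHODS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which formulas for turning votes into parliamentary seats survive a referendum on their own replacement. Voters know the votes and care only about the seats of their own party. Rival formulas must be \emph{pairwise proportional}: each party is within one seat of what it would get at the seats-per-vote rate of any party at least as large. In Theorem~\ref{t1}, we show that when indifferent voters abstain, the D'Hondt method with ties resolved for larger parties never loses such a referendum, and that no other neutral and pairwise proportional method has this property. In Theorem~\ref{t2}, we show that it is also the only neutral and coherent method, proportional or not, that is binary self-selective. In Theorem~\ref{t3}, we show that when indifferent voters abstain, Hare's method alone eliminates every other neutral and coherent method, up to ties. In Theorems~\ref{t4} and~\ref{t5}, we show that these possibility results fail if society votes on larger menus, or if the tolerance of one seat is replaced by any other number.
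\end{abstract}

\noindent\emph{JEL codes:} D71, D72.

\section{Introduction}\label{sec.int}

A country that opts for proportional representation must still choose a formula, and the choice can be reopened. After its 1918 referendum, Switzerland adopted the Hagenbach-Bischoff procedure, which is equivalent to the method of D'Hondt. Germany has used the methods of D'Hondt, Hare and Sainte-Lagu\"e in turn. The formula affects who sits in parliament, so any proposal to change it creates gainers and losers. Is there a formula whose supporters can never be outvoted?

For elections with a single winner, the corresponding question has a negative answer. \citet{koray00} calls a voting rule universally self-selective if it picks itself from every finite menu of neutral rules. He proves that on the unrestricted domain of strict preferences, the only neutral and unanimous rules that do so are dictatorships. \citet{hk25} observe that actual reforms are put to a vote between the incumbent and one challenger, and accordingly introduce binary self-selectivity. On the unrestricted domain, their axiom is equivalent to Koray's. They obtain a democratic rule by assuming that a Condorcet winner exists.

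The referenda that motivate \citet{hk25} all concerned the election of a parliament. This paper applies their axiom to methods that divide the seats of a parliament among parties. We place no restriction on the number of parties, their votes or the number of seats. We do make two substantive assumptions. First, voters compare methods by the seats that their own party receives at the given votes. Second, challengers must be \emph{pairwise proportional}: each party must be within one seat of what it would receive at the seats-per-vote rate of any party at least as large. The methods of D'Hondt, Sainte-Lagu\"e, Hare, Huntington--Hill, Dean and Adams all pass this test. Subject to it, a challenger may be designed for the election at hand, as in Koray's model.

Theorem~\ref{t1} shows that the pairwise proportional apportionments always contain a (weak) Condorcet winner. The winners are exactly the D'Hondt apportionments in which ties go to larger parties. Thus the existence assumption of \citet{hk25} holds automatically here, and the resulting stable rule is deterministic, treats all voters equally and is in wide use. By Corollary~\ref{c1}, D'Hondt also prevails when the vote is taken by the parliament it has elected, with or without an electoral threshold.

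Theorem~\ref{t2}, our main result, drops proportionality for the incumbent. It assumes only neutrality and \emph{coherence}, the standard requirement that the method divide the seats of any group of parties as it would if that group stood alone. Among all such methods, D'Hondt is the only one that is binary self-selective. Methods that are kinder to small parties fail, and so do methods that are harsher to them. Theorem~\ref{t3} shows that when indifferent voters abstain, one challenger suffices: a neutral and coherent method never loses to Hare's method of largest remainders if and only if all its outcomes are D'Hondt apportionments.

The last two results mark the limits of this stability. By Theorem~\ref{t4}, no neutral method that is pairwise proportional or coherent is universally self-selective. The binary and universal axioms therefore differ for parliaments, and only the binary one can be met by these methods. By Theorem~\ref{t5}, the tolerance of one seat cannot be changed. A smaller tolerance is infeasible, and a larger one destroys stability.

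Earlier work on self-selectivity concerns single decisions. \citet{korayunel03} show that the impossibility persists for tops-only rules. \citet{korayslinko08} let a constitution exclude inefficient rivals, and our restriction on challengers follows their idea. \citet{bj04}, \citet{ak16} and \citet{gafni25} study the ex ante stability of rules for yes-or-no questions. Lotteries offer another escape. \citet{rs10} give a randomized rule to which voters prefer no other on average, and \citet{h25} characterizes the uniform random dictatorship by a stability axiom together with democratic ones. The assumption that electoral laws are judged by the seats they deliver is common in political science \citep{benoit04,colomer05}.

In apportionment theory, D'Hondt's method is also called Jefferson's. It has been characterized through the lower quota property and through incentives to merge \citep{by78,by01}. The results closest to ours say that it favors large parties more than the other classical methods do \citep{by01,mop02,lv06}. They identify the direction in which seats move when the method changes. They do not identify the winner of a referendum, since one large loser may be outvoted by several small gainers; the example in Section~\ref{sec.ax} shows this happening. To our knowledge, neither the Condorcet property of D'Hondt's method nor the characterizations below have appeared before.

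Section~\ref{sec.env} sets up the model, Section~\ref{sec.ax} states the axioms, and Section~\ref{sec.res} gives the theorems and their proofs.

\section{Environment}\label{sec.env}

An \emph{election} is a pair $(v,h)$. Here $v=(v_i)_{i\in I}$ lists the positive real \emph{votes} of a finite non-empty set $I$ of \emph{parties}, and $h\in\mathbb N_0=\{0,1,\dots\}$ is the number of \emph{seats}. For any vector $u$ and any $S\subseteq I$, let $u_S$ be the restriction of $u$ to $S$, and let $u(S)=\sum_{i\in S}u_i$. Let
\begin{equation}
\mathcal A(v,h)=\bigl\{a\in\mathbb N_0^I \mid a(I)=h,\text{ and } v_i>v_j\text{ implies }a_i\geqslant a_j\bigr\}
\end{equation}
be the set of \emph{apportionments}. A \emph{method} $\sigma$ assigns to every election a non-empty set $\sigma(v,h)\subseteq\mathcal A(v,h)$ of \emph{outcomes}. Several outcomes are allowed so as to accommodate ties. We write $\sigma\subseteq\sigma'$ if $\sigma(v,h)\subseteq\sigma'(v,h)$ for all elections.

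The voters of party $i$ prefer $b$ to $a$ if $b_i>a_i$, and are indifferent if $b_i=a_i$. The \emph{gainers} and \emph{losers} of a move from $a$ to $b$ are
\begin{equation}
G(a,b)=\{i\in I\mid b_i>a_i\},\qquad L(a,b)=\{i\in I\mid b_i<a_i\}.
\end{equation}
We say that $b$ \emph{beats} $a$ if $v(G(a,b))>v(L(a,b))$.

\begin{definition}[D'Hondt]\label{dh}
Let $J(v,h)$ be the set of all $a\in\mathbb N_0^I$ with $a(I)=h$ and
\begin{equation}\label{eq.j}
\frac{a_j}{v_j}\leqslant\frac{a_i+1}{v_i}\qquad\text{for all }i,j\in I.
\end{equation}
Let $D(v,h)$ be the set of all $a\in J(v,h)$ for which \eqref{eq.j} is strict whenever $v_i>v_j$.
\end{definition}

Inequality \eqref{eq.j} implies $J(v,h)\subseteq\mathcal A(v,h)$. Attach the number $k/v_i$ to the $k$th potential seat of party $i$. Then $J$ awards the $h$ seats with the smallest numbers, resolving ties arbitrarily, while $D$ resolves ties in favor of larger parties. We use two consequences of this description. First, any two elements of $D(v,h)$ differ by a permutation of parties with equal votes. Second, if $a\in J(v,h)$ and \eqref{eq.j} holds with equality for $i$ and $j$, then moving one seat from $j$ to $i$ gives another element of $J(v,h)$.

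\begin{definition}[Hare]
The \emph{quota} of party $i$ is $q_i=hv_i/v(I)$. Hare's method $H$ gives each party $\lfloor q_i\rfloor$ seats. It then gives the remaining seats, one each, to the parties with the largest remainders $q_i-\lfloor q_i\rfloor$, resolving ties arbitrarily.
\end{definition}

The \emph{divisor method} with signposts $0=s(0)\leqslant s(1)<s(2)<\cdots$ selects all $a\in\mathcal A(v,h)$ for which some $c\geqslant0$ satisfies $s(a_i)\leqslant cv_i\leqslant s(a_i+1)$ for all $i$ \citep{puk17}. For $k\geqslant1$, the classical signposts are $s(k)=k$ (which gives $J$), $k-\frac12$ (Sainte-Lagu\"e), $\sqrt{k(k-1)}$ (Huntington--Hill), $2k(k-1)/(2k-1)$ (Dean) and $k-1$ (Adams).

\section{Axioms}\label{sec.ax}

Methods depend only on vote totals, so they treat voters anonymously by construction. The first two axioms are standard \citep{by01,puk17}.

\begin{axiom}[Neutrality]
A method is \emph{neutral} if renaming the parties by any bijection renames its outcomes accordingly.
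\end{axiom}

\begin{axiom}[Coherence]
A method $\sigma$ is \emph{coherent} if it divides the seats of a group as it would if the group stood alone. Formally, for all $a\in\sigma(v,h)$ and all non-empty $S\subseteq I$,
\begin{equation}
a_S\in\sigma(v_S,a(S)),\qquad\text{and}\qquad (a',a_{I\setminus S})\in\sigma(v,h)\ \text{ for all }a'\in\sigma(v_S,a(S)).
\end{equation}
\end{axiom}

We refer to these two requirements as \emph{restriction} and \emph{substitution}. Both $J$ and $D$ are neutral and coherent, since each awards seats according to a fixed weak order on the pairs $(v_i,k)$. Coherence does not imply proportionality: the \emph{winner-take-all} method, which gives all seats to one largest party, is coherent.

\begin{axiom}[Pairwise proportionality]
An apportionment $a$ is \emph{pairwise proportional} if each party is within one seat of what it would get at the rate of any party at least as large. Formally,
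\begin{equation}\label{eq.p}
\Bigl|a_i-\frac{v_i}{v_j}\,a_j\Bigr|\leqslant1\qquad\text{whenever }v_i\leqslant v_j.
\end{equation}
A method is pairwise proportional if all its outcomes are.
\end{axiom}

Let $\Pi(v,h)$ be the set of pairwise proportional apportionments. Condition \eqref{eq.p} is equivalent to
\begin{equation}\label{eq.p2}
\frac{a_i-1}{v_i}\leqslant\frac{a_j}{v_j}\leqslant\frac{a_i+1}{v_i}\qquad\text{whenever }v_i\leqslant v_j.
\end{equation}
Lemma~\ref{l1} verifies it for Hare's method and the classical divisor methods.

We now describe how a neutral incumbent $\sigma$ is used to vote on methods. Its \emph{rivals} are all neutral and pairwise proportional methods. A \emph{menu} at $(v,h)$ is a list $(a^0,a^1,\dots,a^t)$ with $t\geqslant1$, where $a^0\in\sigma(v,h)$ and every other entry is an outcome of some rival. Since $\Pi$ is itself a rival, $a^1,\dots,a^t$ can be any elements of $\Pi(v,h)$.

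Each voter votes for an entry that she ranks first. A \emph{compatible tally} $w=(w_0,\dots,w_t)$ is thus obtained by dividing each $v_i$, in any way, among the entries that give party $i$ the most seats. After discarding entries without votes, $(w,1)$ is an election with one seat. We say that $\sigma$ \emph{selects itself} at $w$ if some outcome in $\sigma(w,1)$ gives that seat to entry $0$. By neutrality and the definition of $\mathcal A$, this happens exactly when $w_0=\max\{w_0,\dots,w_t\}$.

The next two axioms adapt those of \citet{hk25} and \citet{koray00}, respectively.

\begin{axiom}[Binary self-selectivity]
A neutral method $\sigma$ is \emph{binary self-selective} if, for every election and every menu with $t=1$, it selects itself at some compatible tally. Formally,
\begin{equation}
v(G(a,b))\leqslant v(I)/2\qquad\text{for all }(v,h),\ a\in\sigma(v,h),\ b\in\Pi(v,h).
\end{equation}
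\end{axiom}

\begin{axiom}[Universal self-selectivity]
A neutral method is \emph{universally self-selective} if, for every election and every menu, it selects itself at some compatible tally.
\end{axiom}

Like the originals, these axioms let indifferent voters side with the incumbent. It is more demanding to let them abstain. We say that $\sigma$ \emph{withstands} $\sigma'$ if there is no election at which an outcome of $\sigma'$ beats an outcome of $\sigma$.

\begin{axiom}[Strong binary self-selectivity]
A neutral method $\sigma$ is \emph{strongly binary self-selective} if it withstands every rival. Formally,
\begin{equation}
v(G(a,b))\leqslant v(L(a,b))\qquad\text{for all }(v,h),\ a\in\sigma(v,h),\ b\in\Pi(v,h).
\end{equation}
\end{axiom}

This axiom implies binary self-selectivity, because gainers and losers are disjoint.

\begin{example}
Let $v=(7,3)$ and $h=2$. The methods of Hare and Sainte-Lagu\"e give $(1,1)$, and D'Hondt's gives $(2,0)$. Seven voters in ten prefer the latter, so neither of the first two methods is binary self-selective.

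Favoring large parties is not enough, however. Let $v=(11,4,4,4)$ and $h=4$. The winner-take-all method gives $(4,0,0,0)$. So does the Imperiali divisor method, whose signposts are $s(k)=k+1$. Adams's method gives $(1,1,1,1)$, which $12$ of the $23$ voters prefer. Hence, neither winner-take-all nor Imperiali is binary self-selective.
\end{example}

\section{Results}\label{sec.res}

We first check that the familiar proportional methods are admissible rivals. Monotonicity conditions on signposts like those below appear in \citet{woodall86}, in connection with a different notion of proportionality.

\begin{lemma}\label{l1}
\textup{(i)} Hare's method is pairwise proportional, and its outcomes satisfy the second inequality in \eqref{eq.p2} strictly when $v_i<v_j$. \textup{(ii)} A divisor method is pairwise proportional if $s(k)/k$ is non-decreasing and $s(k+1)/k$ is non-increasing in $k\geqslant1$. In particular, the five classical divisor methods are pairwise proportional, and $D\subseteq J\subseteq\Pi$.
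\end{lemma}

\begin{proof}
(i) Let $a\in H(v,h)$. Let $r\in[0,1)$ be the largest remainder of a party that receives no extra seat. Then $-r\leqslant a_i-q_i\leqslant1-r$ for all $i$. If $\rho=v_i/v_j\leqslant1$, then $a_i-\rho a_j=(a_i-q_i)-\rho(a_j-q_j)$, and so
\[
-1\leqslant-r-\rho(1-r)\leqslant a_i-\rho a_j\leqslant1-r+\rho r\leqslant1.
\]
The first inequality is strict when $\rho<1$.

(ii) Let $a$ be an outcome with multiplier $c$, and let $v_i\leqslant v_j$. The first inequality in \eqref{eq.p2} is trivial if $a_i\leqslant1$. Otherwise $c>0$, and $s(a_i)\leqslant s(a_j+1)$ gives $a_j\geqslant a_i-1\geqslant1$. The inequality then follows from
\[
\frac{cv_j}{a_j}\leqslant\frac{s(a_j+1)}{a_j}\leqslant\frac{s(a_i)}{a_i-1}\leqslant\frac{cv_i}{a_i-1}.
\]
The second inequality is trivial if $a_j\leqslant a_i+1$. Otherwise $c>0$, and it follows from
\[
\frac{cv_i}{a_i+1}\leqslant\frac{s(a_i+1)}{a_i+1}\leqslant\frac{s(a_j)}{a_j}\leqslant\frac{cv_j}{a_j}.\qedhere
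\]
\end{proof}

The next lemma explains why several small gainers cannot outvote a large loser. A party that loses $\ell$ seats has at least $\ell$ times the votes of any smaller gainer.

\begin{lemma}\label{l2}
Let $a,b\in\Pi(v,h)$ be distinct, and let $G=G(a,b)$ and $L=L(a,b)$. If $i\in G$, $j\in L$ and $v_i>v_j$, then
\begin{equation}\label{eq.big}
\frac{a_i+1}{v_i}\leqslant\frac{b_i}{v_i}\leqslant\frac{b_j+1}{v_j}\leqslant\frac{a_j}{v_j}.
\end{equation}
If instead $v_i\leqslant v_j$ for all $i\in G$ and $j\in L$, then $b$ does not beat $a$. If, in addition, $a_j/v_j<(a_i+1)/v_i$ for all these pairs, then $a$ beats $b$.
\end{lemma}

\begin{proof}
The middle inequality in \eqref{eq.big} is \eqref{eq.p2} for $b$. The other two hold because $i$ gains and $j$ loses. Now let $i\in G$, $j\in L$ and $v_i\leqslant v_j$. Applying \eqref{eq.p2} to $b$ and then to $a$ yields
\begin{equation}\label{eq.small}
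\frac{a_i}{v_i}\leqslant\frac{b_i-1}{v_i}\leqslant\frac{b_j}{v_j}<\frac{a_j}{v_j}\leqslant\frac{a_i+1}{v_i},
\qquad\text{and hence}\qquad v_j\geqslant(a_j-b_j)\,v_i.
\end{equation}
Take $i$ to be a largest gainer. The seats lost equal the seats gained, of which there are at least $|G|$. Therefore,
\[
v(L)\geqslant v_i\sum_{j\in L}(a_j-b_j)\geqslant v_i|G|\geqslant v(G).
\]
Under the additional hypothesis, the first of these inequalities is strict.
\end{proof}

\begin{theorem}\label{t1}
In every election, the pairwise proportional apportionments that no pairwise proportional apportionment beats are exactly the outcomes of $D$. Formally,
\begin{equation}
D(v,h)=\{a\in\Pi(v,h)\mid\text{no }b\in\Pi(v,h)\text{ beats }a\}.
\end{equation}
Hence, a neutral and pairwise proportional method is strongly binary self-selective if and only if it is $D$.
\end{theorem}

\begin{proof}
We prove the two inclusions separately.

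\begin{statement}
No element of $\Pi(v,h)$ beats an element of $D(v,h)$.
\end{statement}

Let $a\in D(v,h)$ and $b\in\Pi(v,h)\setminus\{a\}$. If some gainer $i$ were larger than some loser $j$, then \eqref{eq.big} would contradict the strict inequality in Definition~\ref{dh}. So no gainer is larger than a loser, and by Lemma~\ref{l2}, $b$ does not beat $a$.

\begin{statement}
Every $b\in\Pi(v,h)\setminus D(v,h)$ is beaten by an element of $J(v,h)\subseteq\Pi(v,h)$.
\end{statement}

Suppose first that $b\in J(v,h)$. Then $b_j/v_j=(b_i+1)/v_i$ for some $i,j$ with $v_i>v_j$. Moving one seat from $j$ to $i$ gives an element of $J(v,h)$ that beats $b$.

Suppose next that $b\notin J(v,h)$. Choose $a\in J(v,h)$ to minimize $\sum_i|a_i-b_i|$, and let $i\in G(a,b)$ and $j\in L(a,b)$. Then $a_j/v_j<(a_i+1)/v_i$, since otherwise moving one seat from $j$ to $i$ would give an element of $J(v,h)$ closer to $b$. Thus \eqref{eq.big} fails, so $v_i\leqslant v_j$. By Lemma~\ref{l2}, $a$ beats $b$.

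\medskip
It follows that $D$ is strongly binary self-selective, and that every pairwise proportional and strongly binary self-selective method $\sigma$ satisfies $\sigma\subseteq D$. The elements of $D(v,h)$ differ only by permutations of equal parties, so neutrality gives $\sigma=D$.
\end{proof}

Electoral laws are often decided by parliaments rather than by voters. D'Hondt's method survives that vote too.

\begin{corollary}\label{c1}
Let $S\neq\emptyset$ be the set of parties that reach a given vote threshold, possibly zero. Let $a_S\in D(v_S,h)$, and let $a_i=0$ outside $S$. For every $b\in\Pi(v,h)\setminus\{a\}$, more members of the parliament $a$ belong to losers than to gainers. Formally, $a(L(a,b))>a(G(a,b))$.
\end{corollary}

\begin{proof}
Write $G=G(a,b)$ and $L=L(a,b)$. Then $L\subseteq S$ and $a(L)>0$, so we may assume that $G\cap S\neq\emptyset$. Choose $i\in G\cap S$ with $a_i$ maximal, and let $j\in L$. The derivations of \eqref{eq.big} and \eqref{eq.small} involve only the parties $i,j\in S$, so they remain valid. The first rules out $v_i>v_j$. The second then gives $b_j\geqslant a_iv_j/v_i\geqslant a_i(a_j-b_j)$, that is, $a_j\geqslant(a_i+1)(a_j-b_j)$. Summing over $L$ yields $a(L)\geqslant(a_i+1)|G|>a(G)$.
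\end{proof}

We now turn to incumbents that need not be proportional. The difficulty is that self-selectivity protects only majorities, whereas a departure from D'Hondt may harm just one small party. The next lemma deals with this by embedding any departure in a larger election. It assumes no homogeneity, continuity or monotonicity.

\begin{lemma}\label{l3}
Let $\sigma$ be neutral and coherent. Suppose that for every election and every $a\in\sigma(v,h)$:
\begin{enumerate}
\item[\textup{(Q)}] if $v_i>v(I)/2$, then $a_i+1>q_i$;
\item[\textup{(A)}] if $c\geqslant0$ and the vector $b$ given by $b_i=\lfloor cv_i\rfloor+1$ satisfies $b(I)=h$, then $v(G(a,b))\leqslant v(I)/2$.
\end{enumerate}
Then $\sigma\subseteq J$.
\end{lemma}

\begin{proof}
In this proof, ``outcome'' always means an outcome of $\sigma$. By neutrality, we may describe parties by their votes alone. The argument consists of five claims.

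\begin{claim}\label{k1}
Let $a$ be an outcome, let $0$ be a party, and let $S$ be a non-empty set of other parties with $v(S)<v_0$. Then
\[
\frac{a(S)-1}{v(S)}<\frac{a_0+1}{v_0}.
\]
\end{claim}

Restrict $a$ to $S\cup\{0\}$, where party $0$ has more than half of the votes. Condition (Q) gives $(a_0+1)(v_0+v(S))>(a_0+a(S))v_0$, which rearranges to the claim.

\medskip
For $x>0$ and $k\in\mathbb N_0$, let $E(x,k)$ be the following assertion: for every $p\geqslant1$, if $p$ parties with $x$ votes each share at most $pk$ seats, then no outcome gives any of them more than $k$ seats. The assertion $E(x,0)$ is trivially true.

\begin{claim}\label{k2}
Let $k\geqslant1$ and assume $E(x,k-1)$. Let $y>0$, let $\varepsilon>0$, and let $n\geqslant2$ be an integer. Then there is an election consisting of a set $X$ of parties with $x$ votes each, a set $Y$ of $n$ further parties with $y$ votes each, and one further party $0$ with $v_0>\max\{2x,ny\}$, which has an outcome $a$ such that:
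\begin{enumerate}
\item[\textup{(a)}] $(a_0+1)/v_0<k/x+\varepsilon$;
\item[\textup{(b)}] at least $n$ members of $X$ have exactly $k$ seats, and at least $n$ have exactly $k-1$.
\end{enumerate}
\end{claim}

We may assume that $\varepsilon\leqslant1/(2x)$. Set
\[
c=\frac{k-1}{x},\qquad r=4n+\Bigl\lceil\frac{ny}{x}\Bigr\rceil,\qquad C=1+n(\lfloor cy\rfloor+1).
\]
Choose an integer $M$ so large that $Mx>\max\{2x,ny\}$, $(r+C)/(Mx)<\varepsilon$ and $M/2\geqslant n+C+1$. Let $v_0=Mx$ and $|X|=N=M+r$. The vector $b_i=\lfloor cv_i\rfloor+1$ gives $(k-1)M+1$ seats to party $0$ and $k$ seats to each member of $X$. Let
\[
h=b(I)=(k-1)M+kN+C,
\]
and let $a$ be any outcome of this election.

Let $g$ be the number of members of $X$ with fewer than $k$ seats in $a$. They all gain under $b$, so (A) gives $gx\leqslant(Mx+Nx+ny)/2$. Hence $N-g\geqslant(r-ny/x)/2\geqslant2n$. That is, at least $2n$ members of $X$ have $k$ seats or more. Restricting $a$ to $X$ and using $E(x,k-1)$, we obtain $a(X)\geqslant N(k-1)+1$. Consequently,
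\[
a_0+1\leqslant h-N(k-1)=kM+r+C,
\]
which proves (a).

If two members of $X$ had more than $k$ seats each, Claim~\ref{k1} applied to this pair would give $(a_0+1)/v_0>k/x+1/(2x)$, contrary to (a). So at least $2n-1\geqslant n$ members of $X$ have exactly $k$ seats. No member of $X$ has fewer than $k-1$ seats, since together with a member holding $k$ seats it would violate $E(x,k-1)$. Thus exactly $g$ members have $k-1$ seats, and $a(X)\geqslant kN-g$. Claim~\ref{k1}, applied to two members with $k$ seats, gives $a_0+1>(k-\frac12)M$. Therefore,
\[
g\geqslant kN-a(X)\geqslant kN-h+a_0=a_0-(k-1)M-C>\frac M2-1-C\geqslant n,
\]
which proves (b).

\begin{claim}\label{k3}
$E(x,k)$ holds for all $x$ and $k$. In particular, in any outcome, parties with equal votes differ by at most one seat.
\end{claim}

We use induction on $k$. Assume $E(x,k-1)$, and let $a'$ be an outcome for $p$ parties with $x$ votes each and $h'\leqslant pk$ seats. If $h'\leqslant p(k-1)$, the induction hypothesis applies. Otherwise, take the outcome $a$ of Claim~\ref{k2} with $y=x$, $n=2p$ and $\varepsilon=1/(2x)$. By (b), $X$ contains two disjoint sets of $p$ parties that hold exactly $h'$ seats each. Substitute $a'$ on one set and then on the other. The result is an outcome in which party $0$ still has $a_0$ seats. If some entry of $a'$ exceeded $k$, two members of $X$ would now have more than $k$ seats each, and Claim~\ref{k1} would contradict (a). This proves $E(x,k)$.

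For the last sentence, restrict an outcome to two equal parties. If they hold $t$ seats together, each holds at most $\lceil t/2\rceil$.

\begin{claim}\label{k4}
If $(p,q)$ and $(p',q')$ are outcomes for two parties with votes $(x,y)$, and $p+q<p'+q'$, then $p\leqslant p'$ and $q\leqslant q'$.
\end{claim}

This step is a version of the known fact that balanced coherent methods are house monotone \citep{hylland78,by01}. Since outcomes exist for every number of seats, it suffices to treat $p+q=t$ and $p'+q'=t+1$. Take any outcome for four parties with votes $(x,x,y,y)$ and $2t+1$ seats. By Claim~\ref{k3} and parity, the seats differ by one within one pair of equal parties and coincide within the other. The four parties thus split into two pairs with votes $(x,y)$, holding $t$ and $t+1$ seats. Substitute $(p,q)$ on the first and $(p',q')$ on the second. By Claim~\ref{k3}, $p'-p\leqslant1$ and $q'-q\leqslant1$. These differences add up to $1$, so neither is negative.

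\begin{claim}
Every outcome satisfies \eqref{eq.j}.
\end{claim}

Suppose not. By restriction, there are votes $(x,y)$ and an outcome $(k-1,\ell)$ with $k\geqslant1$ and $\ell/y>k/x$. Choose an integer $n\geqslant2$ and $\varepsilon>0$ such that
\begin{equation}\label{eq.gap}
\frac{n\ell-1}{ny}>\frac kx+\varepsilon.
\end{equation}
By Claim~\ref{k3}, we can apply Claim~\ref{k2} with these parameters. Let $a$ be the resulting outcome, and match the members of $Y$ with distinct members of $X$ that hold $k$ seats.

Suppose that a member of $Y$ holds $\ell'<\ell$ seats. Then $(k,\ell')$ and $(k-1,\ell)$ are both outcomes for the votes $(x,y)$, and neither is componentwise below the other. By Claim~\ref{k4}, they have the same total. We may therefore substitute $(k-1,\ell)$ on this matched pair.

After doing so wherever needed, we have an outcome in which $Y$ holds at least $n\ell$ seats and party $0$ still holds $a_0$. Claim~\ref{k1} and (a) give $(n\ell-1)/(ny)<(a_0+1)/v_0<k/x+\varepsilon$. This contradicts \eqref{eq.gap}.
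\end{proof}

\begin{theorem}\label{t2}
Against pairwise proportional rivals, a neutral and coherent method is binary self-selective if and only if it is $D$, the D'Hondt method with ties resolved for larger parties.
\end{theorem}

\begin{proof}
The method $D$ is neutral and coherent, and it is binary self-selective by Theorem~\ref{t1}. Conversely, let $\sigma$ have these three properties.

\begin{statement}
$\sigma\subseteq J$.
\end{statement}

We verify the hypotheses of Lemma~\ref{l3}. Let $a\in\sigma(v,h)$. If $v_i>v(I)/2$ and $a_i+1\leqslant q_i$, then $a_i<\lfloor q_i\rfloor$. So party $i$ gains under any outcome of Hare's method, which is a rival by Lemma~\ref{l1}. This contradicts binary self-selectivity, and (Q) follows. The vector $b$ in (A) is an outcome of Adams's method, which is also a rival by Lemma~\ref{l1}. So (A) holds as well.

\begin{statement}
$\sigma=D$.
\end{statement}

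Suppose that $a\in\sigma(v,h)\setminus D(v,h)$. Since $a\in J(v,h)$, there are parties with $v_i>v_j$ and $a_j/v_j=(a_i+1)/v_i$. Restrict $a$ to $\{i,j\}$. In this two-party election, moving one seat from $j$ to $i$ gives an outcome of the rival $J$, and the gainer has more than half of the votes. This is a contradiction. Hence $\sigma\subseteq D$, and neutrality gives equality as in Theorem~\ref{t1}.
\end{proof}

Coherence cannot be dropped from Theorem~\ref{t2}. Modify $D$ by giving all seats to the larger party whenever there are exactly two parties with unequal votes. The resulting method is neutral and strongly binary self-selective.

The proof of Theorem~\ref{t2} uses three rivals, one of which is D'Hondt's method itself. When indifferent voters abstain, Hare's method does the work of all three, except for resolving ties.

\begin{theorem}\label{t3}
A neutral and coherent method $\sigma$ withstands Hare's method if and only if all its outcomes are D'Hondt apportionments. Formally, $\sigma$ withstands $H$ if and only if $\sigma\subseteq J$.
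\end{theorem}

\begin{proof}
We treat the two directions in turn.

\begin{statement}
If $\sigma\subseteq J$, then $\sigma$ withstands $H$.
\end{statement}

Let $a\in J(v,h)$ and $b\in H(v,h)\setminus\{a\}$. Suppose that a gainer $i$ is larger than a loser $j$. By Lemma~\ref{l1}(i), the middle inequality in \eqref{eq.big} is strict, which contradicts \eqref{eq.j}. So no gainer is larger than a loser, and by Lemma~\ref{l2}, $b$ does not beat $a$.

\begin{statement}
If $\sigma$ withstands $H$, then $\sigma\subseteq J$.
\end{statement}

Condition (Q) follows as in the proof of Theorem~\ref{t2}. By Lemma~\ref{l3}, it remains to prove (A). Let $(v,h)$, $a$, $c$ and $b$ be as in that condition. We add many tiny parties so that Hare's method produces $b$.

Choose $c'>c$ such that $b_i-1<c'v_i<b_i$ for all $i\in I$. Then $W=h/c'-v(I)$ is positive. Add $z$ new parties with $W/z$ votes each, where $z$ is so large that
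\[
\frac{c'W}{z}<\min_{i\in I}\,(c'v_i-b_i+1)\qquad\text{and}\qquad\frac Wz<\min_{i\in I}\frac{v_i}{2h}.
\]
In the enlarged election, still with $h$ seats, each old party has quota $c'v_i$ and each new party has quota $c'W/z$. The integer parts add up to $h-|I|$, and the old parties have the $|I|$ largest remainders. So the only outcome of Hare's method is $(b,0,\dots,0)$.

Take any outcome of $\sigma$ in the enlarged election, and suppose that a new party holds a seat. Restrict the outcome to that party and one old party. The pair holds at most $h$ seats, so the new party's quota in this two-party election is below $1/2$. Hare's method therefore gives all the seats of the pair to the old party, and thereby beats the restricted outcome. This is a contradiction.

Hence, the old parties hold all $h$ seats. By substitution, $(a,0,\dots,0)$ is an outcome of $\sigma$ in the enlarged election. Since $\sigma$ withstands $H$, we get $v(G(a,b))\leqslant v(L(a,b))$. These two sets are disjoint subsets of $I$, so $v(G(a,b))\leqslant v(I)/2$.
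\end{proof}

We next show that the binary form of the referendum is essential.

\begin{theorem}\label{t4}
Against pairwise proportional rivals, no neutral method that is pairwise proportional or coherent is universally self-selective.
\end{theorem}

\begin{proof}
A neutral, coherent and universally self-selective method is binary self-selective, so it equals $D$ by Theorem~\ref{t2}. It thus suffices to consider a pairwise proportional incumbent. Let $v=(19,13,5,5,5,5)$ and $h=15$, and call the last four parties small. Direct calculation shows that
\[
d=(7,4,1,1,1,1),\qquad e=(6,5,1,1,1,1),\qquad f=(4,3,2,2,2,2)
\]
belong to $\Pi(v,h)$. Let $a\in\Pi(v,h)$ be an outcome of the incumbent. Condition \eqref{eq.p} has four consequences.
\begin{enumerate}
\item If $a_1\geqslant7$, then $a_2\geqslant4$ and each small party has a seat, so $a=d$.
\item If $a_2\geqslant5$, then $a_1\geqslant6$ and each small party has a seat, so $a=e$.
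\item No small party has three or more seats. That would require $a_1\geqslant8$, which the first item excludes.
\item If every small party has two seats, then $a_1\geqslant4$ and $a_2\geqslant3$, so $a=f$.
\end{enumerate}
If $a=d$, take the menu $(a,e,f)$. The only compatible tally is $(19,13,20)$. If $a=f$, take the menu $(a,d)$. The only compatible tally is $(20,32)$. In both cases, the incumbent does not select itself.

In all other cases, take the menu $(a,d,e,f)$. Party $1$ votes for $d$, which therefore receives at least $19$ votes. If $a=e$, only party $2$ can vote for the incumbent, which receives at most $13$ votes. If $a\neq e$, only small parties with two seats can do so. There are at most three of them, so the incumbent receives at most $15$ votes. Again, it does not select itself.
\end{proof}

Finally, we vary the standard of proportionality. For $\tau\in[0,\infty]$, call an apportionment \emph{$\tau$-proportional} if it satisfies \eqref{eq.p} with $\tau$ in place of $1$, and likewise for methods. The case $\tau=\infty$ admits every method.

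\begin{theorem}\label{t5}
If $\tau<1$, no method is $\tau$-proportional. If $\tau>1$ and the rivals are all neutral $\tau$-proportional methods, then no neutral and $\tau$-proportional method is strongly binary self-selective, and no neutral and coherent method is binary self-selective.
\end{theorem}

\begin{proof}
For $\tau<1$, consider two equal parties and one seat. Now let $\tau>1$, and fix an integer $M\geqslant2$ with $(M+2)/M\leqslant\tau$.

\begin{statement}
In some election, every $\tau$-proportional apportionment is beaten by another one.
\end{statement}

Let party $0$ have $M$ votes, let $M+1$ small parties have one vote each, and let $h=M+2$. Let $a$ be $\tau$-proportional. If $a_0=h$, then $(1,\dots,1)\in\Pi(v,h)$ beats $a$ by $M+1$ votes to $M$.

Otherwise, obtain an apportionment $b$ by moving one seat to party $0$ from a small party with the most seats. The largest seat difference between small parties either does not increase or becomes $1$. Moreover, each small party $i$ satisfies
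\[
-\tau\leqslant-\frac hM\leqslant b_i-\frac{b_0}{M}\leqslant a_i-\frac{a_0}{M}\leqslant\tau.
\]
So $b$ is $\tau$-proportional, and it beats $a$ by $M$ votes to $1$.

\begin{statement}
No neutral and coherent method is binary self-selective against these rivals.
\end{statement}

The rivals include all neutral and pairwise proportional methods, so by Theorem~\ref{t2} the only candidate is $D$. At $v=(M,1)$ and $h=M+1$, its outcome is $(M,1)$. The apportionment $(M+1,0)$ is $\tau$-proportional, and more than half of the voters prefer it.
\end{proof}

\end{document}
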